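# The Power of m Choices: A Sharp Threshold for Accumulated Sketches of Analytic Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Yang (2021) interpolate between the Nyström method and the Gaussian sketch by adding up $m$ signed sub-sampling matrices. We determine when a fixed $m$ matches the Gaussian sketch to first order, both in the projection dimension and in the logarithm of the error. We treat uniform sub-sampling of an i.i.d. design in fixed dimension, and stationary kernels whose spectral density decays exponentially and no faster. Along any sequence of ranks that avoids plateaus of the spectrum, the criterion is a Hall-type condition: asymptotically, every region of design mass $\alpha$ must carry at least a fraction $\alpha^m$ of the leverage. For a bounded design density, every fixed $m$ fails this condition. In one dimension we find the exact exponential rate for each $m$. For uniform data on an interval, it falls short of the Gaussian rate by $\Theta(1/m)$. For the product hyperbolic secant kernel on a box, we show that the failure raises the risk of kernel ridge regression by a power of the sample size.

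## 1 Introduction

Sketching accelerates kernel ridge regression (KRR) by restricting the estimator to a random subspace of dimension $d$. Gaussian sketches choose this subspace almost optimally, but they read the whole kernel matrix (Yang et al., 2017). The Nyström method reads only $d$ columns, and its accuracy depends on how leverage is spread over the data (Bach, 2013; Alaoui and Mahoney, 2015).

Chen and Yang (2021) connect the two methods by letting each column of the sketch be a signed sum of $m$ sampled coordinates. They prove that $d\gtrsim d_\delta\log^2 n$ and $md\gtrsim M\log^3 n$ suffice for the sketch to preserve the $d_\delta$ eigenvalues above a level $\delta$. Here $n$ is the sample size and $M$ is an incoherence parameter. Their experiments suggest more: at the *same* $d$, a moderate $m$ appears about as accurate as the Gaussian sketch.

We ask how far this observation can be turned into a theorem. The question is most delicate for analytic kernels. Their eigenvalues decay so quickly that a constant factor in $d$ changes the exponent of the error, so bounds with unspecified constants cannot answer it.

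We show that, on the exponential scale, a column acts as though it had selected the most useful of its $m$ landmarks. The selected points can follow any distribution obtainable by choosing one of $m$ independent draws. The sketch matches the Gaussian one when the leverage distribution is among these, and loses in the exponent otherwise.

Several earlier works study related sparse sketches. They include Dereziński et al. (2021), El Ahmad et al. (2023), and the extended version of Chen and Yang (2021). Heidary (2026) and Beretta et al. (2026) obtain optimal or nearly optimal sparsity for oblivious embeddings and injections. These last results concern worst-case subspaces and determine $d$ up to a constant. Ours concern a fixed kernel and design, and resolve the leading constant.

Some of our ideas have close relatives in other areas. Selection among random candidates underlies balanced allocations (Azar et al., 1999), and transversals govern the rank of generic sums (Rado, 1942). Potential theory explains the Runge phenomenon in kernel interpolation (Platte and Driscoll, 2005). Rakhmanov (1996) and Dragnev and Saff (1997) minimize energy under an upper bound on the density, whereas our constraint is nonlinear in the mass of a set. Our smoothing step is inspired by submean inequalities for Vandermonde determinants (Berman, 2018), and our lower bound parallels the equidistribution of Fekete points (Berman et al., 2011).

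### 1.1 Our contributions

For the kernels and designs of Section 3.1, we prove the following.

- In every fixed dimension, a Hall-type condition decides whether $m$ accumulations match the Gaussian sketch along a regular sequence of ranks. Bounded design densities violate it for every $m$ (Theorem 1).
- In one dimension, when the spectral density has an exact exponential rate, a constrained energy problem gives the error exponent for each $m$ (Theorem 2).
- For the product hyperbolic secant kernel, there are projection dimensions at which the Gaussian sketch has risk $n^{-1+o(1)}$ while the accumulated sketch has risk at least $n^{-1+\varepsilon}$ (Theorem 3).

### 1.2 Paper outline

Section 2 fixes notation. Section 3 states the results, Section 4 computes thresholds in examples, and Section 5 concludes. The theorems are proved in the appendix.

## 2 Preliminaries and notations

### 2.1 Kernel ridge regression

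Let $x_1,\dots,x_n$ be i.i.d. from a probability measure $\mu$ on a compact set $E\subset\mathbb R^p$. Let $\mathcal K$ be a kernel with $\mathcal K(x,x)=1$, with reproducing kernel Hilbert space $\mathbb H$, feature map $\phi(x)=\mathcal K(x,\cdot)$ and kernel matrix $K$. Each response $Y_i$ is $f^*(x_i)$ plus independent centered noise of variance one, where $\|f^*\|_{\mathbb H}\le1$. For $0<\lambda\le 1$, the KRR estimator $\hat f_n$ minimizes
$$\frac1n\sum_i(Y_i-f(x_i))^2+\lambda\|f\|_{\mathbb H}^2 .$$
We write $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$.

The operator $\Sigma=\int\phi\otimes\phi\,d\mu$ has eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and eigenfunctions $e_i$, orthonormal in $L^2(\mu)$. The *leverage measure* of rank $k$ is
$$\omega_k=\frac1k\sum_{i\le k}e_i^2\,\mu .$$

### 2.2 Sketching methods

We use the sketch $S\in\mathbb R^{n\times d}$ of Chen and Yang (2021, Algorithm 1) with uniform sampling. Up to scale, its columns correspond to the vectors
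$$z_j=\frac1{\sqrt m}\sum_{i=1}^m r_{ji}\,\phi(X_{ji}),\qquad j=1,\dots,d,$$
where the $r_{ji}$ are independent signs and the landmarks $X_{ji}$ are drawn uniformly from the data. The estimator $\hat f_S$ minimizes the KRR objective over $V_d=\operatorname{span}(z_1,\dots,z_d)$. We measure the sketch by
$$\Delta=\tfrac1n\|K-K_S\|_{op},\qquad K_S=KS(S^TKS)^{+}S^TK .$$

For any sketch, with expectation over the noise,
$$\mathbb E\|\hat f_S-f^*\|_n^2\le\Delta+\lambda+\frac dn,\qquad \frac{\lambda^2\Delta^2}{16n}\le\mathbb E\|\hat f_S-\hat f_n\|_n^2\le\frac{2\Delta^2}{\lambda^2}.\tag{1}$$
For the first bound, compare the noiseless objective with its value at the projection of $f^*$ onto $V_d$, and bound the variance by $d/n$. For the second, the fitted vectors differ by $DY$, where
$$D=\lambda\big(\tfrac1nK_S+\lambda\big)^{-1}\tfrac1n(K-K_S)\big(\tfrac1nK+\lambda\big)^{-1},\qquad \lambda\Delta/4\le\|D\|\le\Delta/\lambda .$$

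The benchmark is the Gaussian sketch with $d=k+2$ columns. By Halko et al. (2011, proof of Theorem 10.5), its expected trace error is at most $k+1$ times the best rank-$k$ trace error. Hence
$$\mathbb E\Delta\le(k+1)\sum_{i>k}\sigma_i\le Ck^2\sigma_{k+1},\tag{2}$$
where the last step holds under the assumptions below, by Lemma 1.

## 3 A threshold for the number of accumulations

### 3.1 Assumptions and selectable measures

**Assumption 1.** *$\mathcal K(x,y)=\int e^{i\xi\cdot(x-y)}s(\xi)\,d\xi$, where $s$ is even and positive, $s(\xi)\le Ce^{-c|\xi|}$, and $s(\xi)\le Cs(\xi')$ whenever $|\xi-\xi'|\le1$.*

Examples are the rational quadratic kernels $(1+|x-y|^2)^{-a}$ with $a>p/2$, and products of Cauchy or hyperbolic secant kernels. The Gaussian and Matérn kernels are not covered.

**Assumption 2.** *$E$ is a finite union of convex bodies. The density $w$ of $\mu$ is positive almost everywhere on $E$ and lies in $L^q$ for some $q>1$.*

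Under these assumptions $\log(1/\sigma_k)\asymp k^{1/p}$ for large $k$ (Lemma 1).

**Definition 3.1 (Selectable measures).** *$\mathcal C_m$ is the set of probability measures $\nu$ on $E$ such that*
$$\nu(B)\ge\mu(B)^m\quad\text{for every Borel set }B\subset E .$$

Artstein (1983) proved the following continuous form of Hall's theorem. A measure $\nu$ is the law of a point selected from a random compact set $\mathcal X$ if and only if $\nu(B)\ge\mathbb P(\mathcal X\subset B)$ for all closed $B$. Thus $\mathcal C_m$ consists of the laws obtained by choosing one of $m$ independent draws from $\mu$. It is convex and weakly compact, and $\mathcal C_1=\{\mu\}$. Taking complements shows that $\nu\le m\mu$ for $\nu\in\mathcal C_m$. Distances between measures are Wasserstein-1 distances.

**Definition 3.2 (Regular sequence).** *A sequence of integers $k\to\infty$ is regular if, for each $\theta\in(0,1)$,*
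$$\liminf k^{-1/p}\log\big(\sigma_{\lceil(1-\theta)k\rceil}/\sigma_k\big)>0 .$$

Regular sequences always exist: take the record times of $\log(1/\sigma_k)-ck^{1/p}$ for a small $c>0$. If $\log(1/\sigma_k)\sim ak^{1/p}$, the sequence of all integers is regular.

### 3.2 The threshold

**Theorem 1 (Threshold for $m$).** *Let Assumptions 1 and 2 hold and fix $m$. Let $k\to\infty$ along a sequence, with $d=\lceil(1+\varepsilon)k\rceil$ and $n\ge d^3$.*

*(a) If $\operatorname{dist}(\omega_k,\mathcal C_m)\to0$, then $\mathbb P(\Delta\le\sigma_k^{1-\varepsilon})\to1$ for every $\varepsilon>0$.*

*(b) If the sequence is regular and $\liminf\operatorname{dist}(\omega_k,\mathcal C_m)>0$, then $\mathbb P(\Delta\ge\sigma_k^{1-\varepsilon})\to1$ for some $\varepsilon>0$.*

*(c) If $w$ is bounded, then $\liminf\operatorname{dist}(\omega_k,\mathcal C_m)>0$ for every $m$.*

In case (a), a constant $m$ and an asymptotically minimal $d$ attain the optimal error exponent. In case (b), the accumulated sketch has a worse exponent than the Gaussian sketch (2), even with a constant factor more columns.

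**Remark.** If $\log(n/\lambda)=o(d^{1/p})$, then (1) transfers these statements to the approximation error $\|\hat f_S-\hat f_n\|_n^2$, with all exponents doubled. This includes the range $d_\lambda\log^2n\lesssim d\le n^{1/3}$ considered by Chen and Yang, when $\lambda$ is a negative power of $n$.

**Remark.** Part (c) does not contradict their theorem, in which $m$ may grow. We also do not use their assumption of uniformly bounded eigenfunctions. The proof of (c) shows that this assumption fails for our kernels whenever $w$ is bounded.

### 3.3 Exact rates in one dimension

Let $p=1$ and suppose that $\log s(\xi)\sim-2b|\xi|$ as $|\xi|\to\infty$. The Cauchy kernel has $b=1/2$. Define
$$g(x,y)=-\log\Big|\tanh\frac{\pi(x-y)}{4b}\Big|,\qquad U^\nu(x)=\int g(x,y)\,d\nu(y),\qquad \mathcal I(\nu)=\int U^\nu d\nu .$$
Here $g$ is the Green function of the strip $|\operatorname{Im}z|<b$.

The energy $\mathcal I$ is strictly positive definite and lower semicontinuous. It has a unique minimizer $\omega$ among probability measures on $E$. This measure has support $E$, and $U^\omega=\mathcal I(\omega)=:R_\infty$ on $E$ (Saff and Totik, 1997, Section II.5). Put
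$$\nu_m=\operatorname*{argmin}_{\nu\in\mathcal C_m}\mathcal I(\nu),\qquad R_m=\min_EU^{\nu_m}.$$

**Theorem 2 (Exact exponent).** *In this setting, under Assumptions 1 and 2:*

*(a) For fixed $m$, as $d\to\infty$ with $n\ge d^3$, $d^{-1}\log\Delta\to-2R_m$ in probability. For the Gaussian sketch the limit is $-2R_\infty$.*

*(b) We have $\log\sigma_k\sim-2R_\infty k$ and $\omega_k\to\omega$. Moreover $R_m\le R_\infty$, with equality if and only if $\omega\in\mathcal C_m$.*

*(c) If $E$ is an interval and $w$ is bounded above and away from zero, then $c/m\le R_\infty-R_m\le C/m$ for all $m$, with $c,C>0$ independent of $m$.*

For Lebesgue measure on an interval, the eigenvalue asymptotics are due to Widom (1964). The theorem says that $m$ accumulations need asymptotically $R_\infty/R_m$ times as many columns as the Gaussian sketch. In case (c) this factor is $1+\Theta(1/m)$.

### 3.4 A lower bound on the risk

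A large $\Delta$ does not by itself imply a large risk, because KRR refits using all $n$ responses. In the next example, refitting does not repair the loss.

**Theorem 3 (Polynomial loss in risk).** *Let $\mathcal K(x,y)=\prod_{l\le p}\operatorname{sech}(x_l-y_l)$, let $E$ be a box, and let $w$ be bounded above and away from zero. Set $\lambda=1/n$ and $k=\#\{i:\sigma_i>\lambda\}\asymp(\log n)^p$. For every fixed $m$ there is $\varepsilon>0$ such that, for all large $n$ and all $d\le(1+\varepsilon)k$,*
$$\sup_{\|f^*\|_{\mathbb H}\le1}\mathbb E\|\hat f_S-f^*\|_n^2\ge n^{-1+\varepsilon}.$$
*The expectation is over the design, the sketch and the noise. For the Gaussian sketch with $d=k+2$, the same quantity is $O((\log n)^{2p}/n)$.*

## 4 Examples

In the setting of Theorem 2, $\omega$ does not depend on $w$. Its density is positive and lies in $L^q$ for $q<2$. Fix a set $B_0$ with $\omega(B_0)=\beta\in(0,1)$. Let $\mu$ give $B_0$ mass $\alpha\in(\beta,1)$, and let $\mu$ be proportional to $\omega$ on each of $B_0$ and $E\setminus B_0$.

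The least $\omega$-mass of a set of $\mu$-mass $x$ is the piecewise linear function through $(0,0)$, $(\alpha,\beta)$ and $(1,1)$. Since $x^m$ is convex, $\omega\in\mathcal C_m$ is equivalent to $\alpha^m\le\beta$. The Gaussian rate is therefore attained exactly when
$$m\ge\frac{\log\beta}{\log\alpha}.$$

**Unbalanced clusters.** Take two disjoint intervals of equal length with design masses $1-\theta$ and $\theta<1/2$. Then $\beta=1/2$, and the threshold is asymptotic to $(\log2)/\theta$ as $\theta\to0$. For $\theta=0.1$, seven accumulations attain the Gaussian rate and six do not.

**Oversampled regions.** Take $\alpha=1/2$. Then $d\omega/d\mu<2$, so no region is undersampled by more than a factor of two. Yet the threshold $\log_2(1/\beta)$ is unbounded as $\beta\to0$. The largest ratio of limiting leverage to sampling density, which is the limiting analogue of incoherence, thus does not determine the threshold.

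## 5 Conclusion and future work

For the analytic kernels studied here, accumulation amounts to choosing one landmark out of $m$. This determines when a fixed $m$ matches the Gaussian sketch and, in one dimension, how much it loses otherwise. We have not treated the Gaussian kernel, exact exponents for $p\ge2$, or risk lower bounds beyond the kernel of Theorem 3.

## Appendix A: Conventions and analytic estimates

Throughout, $t=k^{1/p}$, and "w.h.p." means with probability tending to one. For a finite family $v$ of vectors, $G(v)$ is its Gram determinant and $v_J$ is the subfamily indexed by $J$.

When $n\ge d^3$, the $md$ sampled indices are distinct w.h.p. We may therefore take the landmarks to be i.i.d. from $\mu$.

A sequence of configurations $y=y^{(k)}\in E^k$ is *admissible* if the distance from its empirical measure to $\mathcal C_m$ tends to zero. A bound valid for all admissible sequences also applies, with $o_P$ in place of $o$, when this distance tends to zero in probability.

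A *transversal* takes one landmark from each column. Almost surely, every sequence of transversals is admissible. Indeed, the empirical law of the $m$-tuples tends to $\mu^{\otimes m}$, so any limit of the selected points is the law of a selection. By multilinearity of the exterior product, for any operator $A$ and index set $J$,
$$G(Az_J)\le m^{|J|}\max_{y\text{ transversal}}G(A\phi(y_J)).\tag{3}$$

Assumption 1 has two consequences, both immediate from the Fourier description of $\mathbb H$. The map $\phi$ extends to a bounded holomorphic map from a tube $|\operatorname{Im}z|<b_0$ into the complexification of $\mathbb H$. Multiplication by a trigonometric polynomial is bounded on $\mathbb H$.

We use the Remez inequality of Brudnyi and Ganzburg (1973). If $D$ is a convex body, $A\subset D$ has volume $(1-\eta)|D|$, and $q$ is a real polynomial of degree at most $N$, then
$$\sup_D|q|\le T_N\Big(\frac{1+\eta^{1/p}}{1-\eta^{1/p}}\Big)\sup_A|q|\le\Big(\frac{4p|D|}{|A|}\Big)^N\sup_A|q|,\tag{4}$$
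where $T_N$ is the Chebyshev polynomial.

**Lemma 1.**

*(i) $e^{-Ct}\le\sigma_k\le Ce^{-ct}$. Consequently there is $C_1$ with $\sum_{i>C_1k}\sigma_i\le e^{-t}\sigma_{k+1}$ for large $k$.*

*(ii) For any $T,c>0$ there is $\eta>0$ such that, for large $k$, every $f$ with $\sup_E|f|\ge e^{-Tt}\|f\|_{\mathbb H}$ satisfies $|f|\ge e^{-ct}\sup_E|f|$ on a set of $\mu$-measure at least $\eta$. If $n\ge k^3$, then w.h.p. each of these sets contains at least $\eta n/2$ data points.*

*(iii) There is an admissible $y$ with $G(\phi(y))\ge e^{-Ctk}$ and $G(\Sigma^{1/2}\phi(y))\ge e^{-Ctk}$.*

*Proof.* (i) Write $E$ as a finite union of convex bodies $D_l$ of diameter at most $b_0/2$. On each $D_l$, a unit vector $f\in\mathbb H$ is within $C2^{-N}$ of a Taylor polynomial of degree $N$. All these polynomials vanish on a subspace of codimension $O(N^p)$, which gives the upper bound.

For the lower bound, choose a band-limited $f_0\in\mathbb H$ with $f_0\ge1$ on $E$. Put $u(x)=(\sin\kappa x_l)_{l\le p}$, with $\kappa|x_l|<\pi/2$ on $E$. Let $\Omega=\prod_l[a_l,b_l]$ be the smallest box containing $u(E)$. Let $\mathcal W_N$ be the space of functions $f=f_0\cdot(q\circ u)$, where $q$ has degree less than $N$ in each variable. Then
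$$\|f\|_{\mathbb H}\le C^N\sup_\Omega|q|\le C_2^N\|f\|_{L^2(\mu)}.\tag{5}$$
The first inequality follows by expanding $q$ in monomials and using the bounded multipliers. For the second, fix a set of positive volume on which $w\ge c$. On half of it $|q\circ u|\le C\|f\|_{L^2(\mu)}$, and (4) applies. Since $\dim\mathcal W_N=N^p$, we get $\sigma_{N^p}\ge C_2^{-2N}$.

(ii) Normalize $\|f\|_{\mathbb H}=1$ and take a $D_l$ containing a maximizer of $|f|$. Approximate $f$ on $D_l$ within $e^{-(T+2c)t}$ by a polynomial $q$ of degree $O(t)$. Choose a constant $\eta'>0$ for which the Chebyshev factor in (4) is at most $e^{ct/2}$. Then the set
$$\{x\in D_l:|q(x)|\ge2e^{-ct}\sup\nolimits_E|f|\}$$
has volume at least $\eta'|D_l|$, because otherwise (4) would contradict $\sup_{D_l}|q|\ge\frac12\sup_E|f|$. Its $\mu$-measure is bounded below, since $w>0$ almost everywhere. Such sets form a class of VC dimension $O(k)$, so the uniform law of large numbers gives the last assertion.

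(iii) Draw $y_1,\dots,y_k$ independently from $\mu$, and let $N=\lceil t\rceil$. Given the points before $y_j$, choose a nonzero $f\in\mathcal W_N$ that vanishes at them. By (5), the distance from $\phi(y_j)$ to the span of its predecessors is at least $C^{-N}|q(u(y_j))|/\sup_\Omega|q|$. By (4) and Hölder's inequality,
$$\mathbb P\big(|q(u(y_j))|\le e^{-aN}\sup\nolimits_\Omega|q|\big)\le Ce^{-ca}\quad\text{for all }a>0 .$$
So the nonnegative variable $-\log G(\phi(y))$ has mean $O(tk)$.

Hölder's inequality in the eigenbasis of the exterior power gives
$$G(\phi(y))^3\le G(\Sigma^{1/2}\phi(y))\,G(\Sigma^{-1/4}\phi(y))^2 ,$$
and $\mathbb E\,G(\Sigma^{-1/4}\phi(y))\le(\sum_i\sqrt{\sigma_i})^k$. Markov's inequality and the law of large numbers now yield the required $y$. ∎

Define
$$\rho_d=\sup\{f(x)^2:x\in E,\ f\perp V_d,\ \|f\|_{\mathbb H}\le1\}.$$
The min-max principle gives $\rho_d\ge\sigma_{d+1}$, and $\Delta$ is the supremum of $\|f\|_n^2$ over the same functions. For $d\asymp k$ and any sketch, Lemma 1(ii) therefore gives
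$$\log\Delta=\log\rho_d+o_P(t).\tag{6}$$

## Appendix B: The selection principle

The first lemma shows that the sketch has essentially as much volume as any admissible configuration, although it makes no actual choice.

**Lemma 2.** *Let $A=A_k$ be deterministic operators with $\|A\|\le1$, and put $\psi=A\phi$. Let $y$ be admissible with $G(\psi(y))\ge e^{-C_0tk}$. Then there is a random $J\subset[k]$ with $k-|J|=o_P(k)$ and*
$$\log G(Az_J)\ge\log G(\psi(y))-o_P(tk).$$

*Proof.* Passing to subsequences, assume that the empirical measure of $y$ tends to some $\nu\in\mathcal C_m$. Fix $T>0$ and put $\tau=e^{-Tt}$. For $k$ vectors of bounded norm, define
$$W(v)=\log\det(\tau I+\operatorname{Gram}(v))=\log\sum_{J\subset[k]}\tau^{k-|J|}G(v_J).$$
We use two properties of $W$.

- A perturbation of rank $r$ changes $W$ by at most $C_Trt$, by interlacing of singular values.
- $W$ is plurisubharmonic along holomorphic families. Indeed, $e^{W/2}$ is the norm of $\bigwedge_j(v_j\oplus\sqrt\tau\,\delta_j)$, where $\delta_j$ is the standard basis of $\mathbb C^k$.

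To a tuple $(x,r)$ of $m$ points and $m$ signs we associate the vector $m^{-1/2}\sum_ir_i\psi(x_i)$, and we regard $W$ as a function of $k$ tuples. Let $\pi$ be the law of the tuple of one sketch column.

*Step 1: a good deterministic sketch.* By Artstein's theorem, a tuple with law $\pi$ can be coupled with an index so that the indexed point has law $\nu$. Take $k$ deterministic pairs of a tuple and an index whose empirical measure tends to this joint law. Match their indexed points optimally to $y$, and replace each by its partner $y_j$. The mean displacement tends to zero, so the empirical law of the tuples still tends to $\pi$. Call the associated vectors $v_j^0$.

These vectors may suffer from cancellation. To remove it, take a net of $E$ with $o(k)$ points and mesh $o(1)$. Let $c_j$ be the net point nearest to $y_j$, and obtain $v_j^1$ from $v_j^0$ by replacing $y_j$ with $c_j$. Then
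$$v_j^0-v_j^1=\pm m^{-1/2}\big(\psi(y_j)-\psi(c_j)\big).$$
The vectors $\psi(c_j)$ have rank $o(k)$, so $W(v^0-v^1)\ge\log G(\psi(y))-o(tk)$.

Keep the largest term in the sum defining $W(v^0-v^1)$ and expand its exterior product. This shows that some choice of $v_j^0$ or $v_j^1$ for each $j$ loses only $O(k)$ more. We obtain deterministic tuples $a_1,\dots,a_k$, with empirical law tending to $\pi$, such that
$$W(a)\ge\log G(\psi(y))-o(tk).\tag{7}$$

*Step 2: smoothing.* Fix a small $\delta>0$. Pick $u$ uniformly from the complex disc $|u|<\delta$. Run planar Brownian motion from $u$ until it meets the real axis or the circle of radius $b_0/(2\sqrt p)$ about $\operatorname{Re}u$. Call the endpoint $\zeta$. It has three properties.

- Subharmonic functions satisfy $h(x)\le\mathbb Eh(x+\zeta)$.
- For real $x,x'$, the laws of $x+\zeta$ and $x'+\zeta$ are within $C|x-x'|/\delta$ in total variation. This holds for the uniform discs, and the Brownian step commutes with real translations.
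- As $\delta\to0$, $\zeta\to0$ in probability and $\mathbb P(\zeta\in\mathbb R)\to1$.

Add independent copies of $\zeta$ to all $kmp$ spatial coordinates. Applying the first property one coordinate at a time gives $\mathbb EW(a+\zeta)\ge W(a)$.

*Step 3: coupling.* Let $X$ denote the $k$ i.i.d. tuples of the sketch. The empirical laws of $X$ and $a$ have the same limit. So they can be matched in such a way that all but $o_P(k)$ pairs have equal signs and distance $o(1)$. Given $X$, the second property couples $X+\zeta$ with $a+\zeta$. The expected number of tuples that differ is $o(k)$. Hence
$$\mathbb EW(X+\zeta)\ge\mathbb EW(a+\zeta)-o(tk).$$
By the third property and continuity of translation in $L^1$, one smoothed random tuple is within total variation $\eta(\delta)$ of $\pi$, where $\eta(\delta)\to0$ as $\delta\to0$. Hence $\mathbb EW(X)\ge\mathbb EW(X+\zeta)-C_T\eta(\delta)tk$.

Combine these bounds with (7) and let $\delta\to0$. The Efron–Stein inequality gives $\operatorname{Var}W(X)\le C_Tt^2k$, so
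$$W(X)\ge\log G(\psi(y))-o_P(tk).$$

*Step 4: choosing $J$.* Let $J$ index the largest term of $e^{W(X)}$. Then
$$\log G(Az_J)-(k-|J|)Tt\ge\log G(\psi(y))-o_P(tk).$$
This gives the volume bound. Since $G(Az_J)\le m^k$, it also gives $k-|J|\le(C_0/T+o_P(1))k$. Finally, let $T\to\infty$ sufficiently slowly. ∎

The next two lemmas convert volumes into upper and lower bounds on the error.

**Lemma 3.** *For $c,\varepsilon>0$ and $d=\lceil(1+\varepsilon)k\rceil$, there is $\theta>0$ such that w.h.p. some $J'\subset\{k+1,\dots,d\}$ of size $\lceil\theta k\rceil$ satisfies*
$$G(z_{J\cup J'})\ge G(z_J)\,(e^{-ct}\rho_d)^{|J'|}\quad\text{for all }J\subset[k].$$

*Proof.* Condition on the columns before $j$, and let $f$ attain $\rho_{j-1}$. By Lemma 1(ii), $f(X_{j1})^2\ge me^{-ct}\rho_{j-1}$ with probability at least some constant $\eta>0$. For at least one value of $r_{j1}$, we have $|\sum_ir_{ji}f(X_{ji})|\ge|f(X_{j1})|$. So, with conditional probability at least $\eta/2$,
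$$\operatorname{dist}(z_j,V_{j-1})^2\ge\langle z_j,f\rangle^2\ge e^{-ct}\rho_{j-1}.$$
By Azuma's inequality, w.h.p. this holds for at least $\varepsilon\eta k/4$ indices $j>k$. Gram–Schmidt and $\rho_{j-1}\ge\rho_d$ finish the proof. ∎

Now let $A_0\in\{I,\Sigma^{1/2}\}$ and $\psi=A_0\phi$. Call an admissible $y$ *extremal* if $\log G(\psi(y'))\le\log G(\psi(y))+o(tk)$ for every admissible $y'$.

Extremal sequences exist along a subsequence of any sequence of ranks. To see this, let $F_k(j)$ be the maximum of $(tk)^{-1}\log G(\psi(y))$ over configurations within distance $1/j$ of $\mathcal C_m$. Pass to a subsequence on which every $F_k(j)$ converges. The limits decrease in $j$ and are bounded below by Lemma 1(iii). Take maximizers with $j\to\infty$ slowly. Lemma 1(iii) also shows that extremal sequences have $G(\psi(y))\ge e^{-Ctk}$.

Let $\Gamma=\Gamma_k$ be a deterministic positive trace-class operator with $\|\Gamma\|\le e^{Ct}$. Define
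$$\Phi(v)=\log\det\big(I+\Gamma^{1/2}P_v^\perp\Gamma^{1/2}\big),$$
where $P_v$ projects onto the span of $v$. By interlacing, appending one vector lowers $\Phi$ by at most $Ct$.

**Lemma 4.** *If $y$ is extremal, then $\Phi(A_0z_{[k]})\ge\Phi(\psi(y))-o_P(tk)$.*

*Proof.* Put $Q=(I+\Gamma)^{-1/2}$. For linearly independent $v$, Sylvester's determinant identity gives
$$\Phi(v)=\log\det(I+\Gamma)+\log G(Qv)-\log G(v).\tag{8}$$
We have $G(Q\psi(y))\ge(1+\|\Gamma\|)^{-k}G(\psi(y))\ge e^{-Ctk}$. So Lemma 2, with $A=QA_0$, provides $J$ such that
$$\log G(QA_0z_J)\ge\log G(Q\psi(y))-o_P(tk).$$

Take the best transversal of $J$ in (3) for the operator $A_0$, and complete it greedily to $k$ points. Each new vector can be chosen at squared distance at least $\sigma_k^2$ from the previous span, because its mean squared distance under $\mu$ is that large. Only $o_P(k)$ points are added, so the completed configuration is admissible. Extremality gives
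$$\log G(A_0z_J)\le\log G(\psi(y))+o_P(tk).$$
Insert both estimates into (8). Restoring the columns outside $J$ costs $o_P(tk)$. ∎

## Appendix C: Proof of Theorem 1

**Part (a).** Draw $y$ from the determinantal density $\det(e_i(y_j))_{i,j\le k}^2/k!$ with respect to $\mu^{\otimes k}$, as in Belhadji et al. (2019). The squared determinant is below one with probability at most $1/k!$. For bounded $h$, the sum $\sum_jh(y_j)$ has mean $k\int h\,d\omega_k$ and variance at most $k\|h\|_\infty^2$. Truncating the Mercer expansion, we obtain deterministic configurations with
$$G(\phi(y))\ge\prod_{i\le k}\sigma_i,\qquad \operatorname{dist}\Big(\frac1k\sum_j\delta_{y_j},\ \omega_k\Big)\to0.\tag{9}$$
Under the hypothesis of (a), they are admissible.

Since $\mathbb E\,z_j\otimes z_j=\Sigma$, the mean of $G(z_L)$ is $|L|!$ times the $|L|$-th elementary symmetric function of the $\sigma_i$. By Lemma 1(i),
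$$\mathbb E\sum_{L\subset[d]}\sigma_k^{-|L|}G(z_L)\le\prod_i\Big(1+\frac{d\sigma_i}{\sigma_k}\Big)\le e^{O(k\log k)}\prod_{i\le k}\frac{\sigma_i}{\sigma_k}.$$
Markov's inequality now gives, simultaneously for all $L$,
$$\log G(z_L)\le\sum_{i\le k}\log\sigma_i+(|L|-k)\log\sigma_k+o_P(tk).$$
Take $L=J\cup J'$, with $J$ from Lemma 2 for $A=I$ and $J'$ from Lemma 3. Comparing the bounds yields $\log\rho_d\le\log\sigma_k+ct+o_P(t)$. As $c$ is arbitrary and $\log(1/\sigma_k)\asymp t$, part (a) follows. ∎

**Part (b).** We prove a statement that also serves for Theorem 3.

**Lemma 5.** *Assume the hypotheses of Theorem 1(b), and let $\psi=A_0\phi$ with $A_0\in\{I,\Sigma^{1/2}\}$. Suppose that, for $h$ in a family with dense span in $C(E)$, there are bounded operators $L_h$ with $L_h\psi(x)=h(x)\psi(x)$ for $x\in E$. Then, for some $\varepsilon>0$ and $d=\lceil(1+\varepsilon)k\rceil$, w.h.p.*
$$\big\|\Sigma^{1/2}P^\perp_{A_0V_d}\Sigma^{1/2}\big\|\ge e^{\varepsilon t}\sigma_k .$$

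*Proof.* Take $\Gamma=\Sigma/\sigma_k$. Suppose that, along a subsequence, some admissible $y$ with independent vectors $\psi(y_j)$ has $\Phi(\psi(y))=o(tk)$. Let $P$ project onto their span, and let $\Pi_l$ project onto the top $l$ eigenvectors of $\Sigma$.

For $l=\lceil(1-\theta)k\rceil$, regularity gives $\Gamma\succeq e^{c_\theta t}\Pi_l$. Using $\log(1+ax)\ge x\log(1+a)$ on $[0,1]$, we get
$$\Phi(\psi(y))\ge c_\theta t\operatorname{tr}(P^\perp\Pi_l).$$
Since $\theta$ is arbitrary, $\|P-\Pi_k\|_F^2=2\operatorname{tr}(P^\perp\Pi_k)=o(k)$. The difference has rank at most $2k$, so its trace norm is also $o(k)$.

The $\psi(y_j)$ are eigenvectors of $L_h$, so $\operatorname{tr}(L_hP)=\sum_jh(y_j)$. The unit eigenvectors of $\Sigma$ are $u_i=\sqrt{\sigma_i}e_i$. With $\gamma_i=\sqrt{\sigma_i}$ or $\gamma_i=\sigma_i$ according to $A_0$,
$$\langle\psi(x),u_i\rangle=\gamma_ie_i(x),\qquad u_i=\gamma_i^{-1}\int e_i\psi\,d\mu .$$
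Hence $\langle L_hu_i,u_i\rangle=\int he_i^2\,d\mu$, and
$$\frac1k\sum_jh(y_j)-\int h\,d\omega_k=\frac1k\operatorname{tr}\big(L_h(P-\Pi_k)\big)\to0 .$$
This contradicts $\liminf\operatorname{dist}(\omega_k,\mathcal C_m)>0$.

By diagonalization, there is therefore $c_1>0$ such that every such admissible $y$, along any subsequence, has $\liminf\Phi(\psi(y))/(tk)\ge3c_1$. Lemma 4 gives $\Phi(A_0z_{[k]})\ge2c_1tk$ w.h.p. For small $\varepsilon$, it follows that $\Phi(A_0z_{[d]})\ge c_1tk$ w.h.p.

If the conclusion fails, the $i$-th eigenvalue of the operator in the lemma is at most $\min(\sigma_i,e^{\varepsilon t}\sigma_k)$. Lemma 1(i) then gives $\Phi(A_0z_{[d]})\le C_1k(\varepsilon t+1)+1$. This is less than $c_1tk$ for small $\varepsilon$ and large $k$. ∎

For part (b), take $A_0=I$, and let $L_h$ be the adjoint of multiplication by a real trigonometric polynomial $h$. The norm in Lemma 5 is at most $\rho_d$. Apply (6) and Lemma 1(i), and decrease $\varepsilon$. ∎

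**Part (c).** Take $N=\lfloor\gamma t\rfloor$, with $\gamma>0$ so small that $C_2^{2N}\sigma_{k+1}\le e^{-ct}$. By (5), every $L^2(\mu)$-unit vector of $\mathcal W_N$ lies within squared distance $e^{-ct}$ of $\operatorname{span}(e_1,\dots,e_k)$. So, for an orthonormal basis $(f_j)$ of $\mathcal W_N$ and any Borel set $B$,
$$k\,\omega_k(B)\ge\frac12\int_B\sum_jf_j^2\,d\mu-N^pe^{-ct}.$$
Since $w$ is bounded,
$$\sum_jf_j(x)^2=\max_{f\in\mathcal W_N}\frac{f(x)^2}{\|f\|^2_{L^2(\mu)}}\ge c\max_q\frac{q(u(x))^2}{\int_\Omega q^2}.$$
The last maximum is a product of Legendre Christoffel–Darboux kernels on the diagonal. By their classical asymptotics, its ratio to $N^p$ tends to $\pi^{-p}\prod_l[(u_l-a_l)(b_l-u_l)]^{-1/2}$ inside $\Omega$.

Let $B_\delta$ be the closed set of points of $E$ whose first coordinate is within $\delta$ of its maximum. It has positive measure, and Fatou's lemma gives $\liminf\omega_k(B_\delta)\ge c\,\delta^{-1/2}\mu(B_\delta)$. For small $\delta$, every limit point of $(\omega_k)$ thus violates $\nu\le m\mu$. ∎

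## Appendix D: Proof of Theorem 2

The kernel $\operatorname{sech}(\pi(x-y)/4b)$ has spectral density proportional to $\operatorname{sech}(2b\xi)$. For this kernel, Cauchy's determinant formula gives $\log G(\phi(y))=-\sum_{i\ne j}g(y_i,y_j)$.

A general $s$ lies between constant multiples of the densities with parameters $b\pm\delta$, and the Gram matrices are ordered accordingly. Changing $b$ by $\delta$ changes $g$ by $O(\delta)$ on $E\times E$. Thus, uniformly over configurations of $O(k)$ points,
$$\log G(\phi(y))=-\sum_{i\ne j}g(y_i,y_j)+o(k^2).\tag{10}$$
If $k^{-1}\sum_j\delta_{y_j}\to\alpha$, truncating $g$ shows that $\limsup k^{-2}\log G(\phi(y))\le-\mathcal I(\alpha)$. For independent samples from measures of finite energy, $k^{-2}\log G$ converges to this value by the law of large numbers.

Write $\nu=\nu_m$ and $U=U^\nu$. The potential $U$ is continuous, because $\nu\le m\mu$ and $w\in L^q$. First-order optimality says that
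$$\int U\,d\nu'\ge\mathcal I(\nu)\quad\text{for all }\nu'\in\mathcal C_m.\tag{11}$$
Fix a typical i.i.d. sample $y$ from $\nu$. It is extremal for $\phi$, with $\log G(\phi(y))=-k^2\mathcal I(\nu)+o(k^2)$.

**Part (a), upper bound.** Let $d=\lceil(1+\varepsilon)k\rceil$, and take $J,J'$ from Lemmas 2 and 3. For a transversal of $J\cup J'$, every limit of the counting measure divided by $k$ has the form $\nu'+\alpha$, where $\nu'\in\mathcal C_m$ and $\alpha$ has mass $\theta$. Positive definiteness and (11) give
$$\mathcal I(\nu'+\alpha)\ge2\int U\,d(\nu'+\alpha)-\mathcal I(\nu)\ge\mathcal I(\nu)+2\theta R_m .$$
By (3), $\log G(z_{J\cup J'})\le-k^2(\mathcal I(\nu)+2\theta R_m)+o_P(k^2)$. The two lemmas then give $\log\rho_d\le-2R_mk+ck+o_P(k)$. Let $c,\varepsilon\to0$.

**Part (a), lower bound.** Fix $c>0$. Let $\eta$ be the uniform distribution on a short interval of $E$ with $\int U\,d\eta\le R_m+c$. Choose $0<\theta<c/\mathcal I(\eta)$, and take a typical sample $y'$ of $l=\lceil\theta k\rceil$ points from $\eta$. Put
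$$r=e^{-2k(R_m+2c)},\qquad\Gamma=r^{-1}\sum_i\phi(y_i')\otimes\phi(y_i').$$
By (10), for large $k$,
$$\Phi(\phi(y))\ge\log\frac{G(\phi(y),\phi(y'))}{r^l\,G(\phi(y))}\ge k^2\theta\big(2c-\theta\mathcal I(\eta)\big)-o(k^2)\ge\theta ck^2 .$$
If $\rho_k\le r$, Hadamard's inequality gives $\Phi(z_{[k]})\le l\log2$. By Lemma 4, we conclude that $\rho_k>r$ w.h.p. With (6), this proves (a) for fixed $m$. The Gaussian case follows from (2), (6), the bound $\rho_d\ge\sigma_{d+1}$, and part (b).

**Part (b).** By (10), $\max_y\log G(\phi(y))=-R_\infty k^2+o(k^2)$. Lemma 1(ii) gives $\sup_E|e_i|=e^{o(i)}$. The Cauchy–Binet formula and Hadamard's inequality then show that, for all $y\in E^k$,
$$G(\phi(y))\le k^k\sigma_k^k\prod_i\Big(1+\frac{\sigma_i\sup_Ee_i^2}{\sigma_k}\Big)\le e^{o(k^2)}\prod_{i\le k}\sigma_i .$$
Together with (9), this gives $\sum_{i\le k}\log\sigma_i\sim-R_\infty k^2$. Monotonicity yields $\log\sigma_k\sim-2R_\infty k$.

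The configurations (9) thus have asymptotically minimal energy. Their empirical measures tend to $\omega$, and so does $\omega_k$.

Finally, $\int U\,d\omega=\int U^\omega d\nu=R_\infty$, so $R_m\le R_\infty$. Equality forces $U=R_\infty$ on $E$, hence $\mathcal I(\nu)=R_\infty$ and $\nu=\omega$. Conversely, $\omega\in\mathcal C_m$ implies $\nu=\omega$.

**Part (c).** Here constants do not depend on $m$. The conformal map from the strip to the disc sends $E$ to an interval $[-r,r]$, whose Green equilibrium density is proportional to $[(r^2-x^2)(1-r^2x^2)]^{-1/2}$. So the density of $\omega$ is comparable to $\operatorname{dist}(x,\partial E)^{-1/2}$, and
$$c\,\mu(B)\le\omega(B)\le C\sqrt{\mu(B)}.\tag{12}$$
The density is unbounded, so $R_m<R_\infty$ for every $m$. It suffices to treat large $m$.

Let $F=\max_EU$, which exceeds $R_\infty$, and let $B_a=\{x\in E:U(x)>a\}$. For $\nu'\in\mathcal C_m$,
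$$\int U\,d\nu'=\int_0^\infty\nu'(B_a)\,da\ge\int_0^\infty\mu(B_a)^m\,da .$$
Equality holds for the rule that selects the draw with the smallest $U$. So (11) implies $\nu(B_a)=\mu(B_a)^m$ for almost every $a$.

For continuous Green potentials, the comparison principle states that $\beta\{U^\beta<U^\alpha\}\le\alpha\{U^\beta<U^\alpha\}$ (Bedford and Taylor, 1982). Apply it with $\alpha=\nu$ and $\beta=(a/R_\infty)\omega$. For almost every $a\in(R_\infty,F)$, we get $\omega(B_a)\le\mu(B_a)^m$.

Put $\gamma=1-\mu(B_a)<1$. The left side of (12) gives $(1-\gamma)^{m-1}\ge c$, so $\gamma\le C/m$. The right side then gives
$$cm\gamma\le1-(1-\gamma)^m\le\omega(E\setminus B_a)\le C\sqrt\gamma .$$
Letting $a\uparrow F$, we see that $A=\{x\in E:U(x)<F\}$ has length $O(m^{-2})$.

We use Beurling's estimate (Tsuji, 1959, Chapter III). Brownian motion from $x$ reaches distance $r_0$ while avoiding a closed set with probability at most $C\exp(-\frac12\int dr/r)$. The integral runs over those $r<r_0/2$ for which the circle of radius $r$ about $x$ meets the set. For $x\in E$, the set $E\setminus A$ and a small fixed $r_0$, this probability is $O(\sqrt{|A|})$.

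Since $U$ is nonnegative and superharmonic, it follows that $U\ge F(1-C/m)$ on $E$. This proves $R_\infty-R_m\le C/m$. Integrating against $\omega$ and using $\omega(A)\le C/m$ also gives
$$F-R_\infty\le C/m^2.\tag{13}$$

For the lower bound, let $0\le\chi\le1$ be a rescaled smooth bump in the plane. Let it equal one within distance $\delta$ of an endpoint of $E$ and vanish beyond $2\delta$. Its Laplacian has $L^1$ norm independent of $\delta$. Green's identity and the maximum principle give
$$c\sqrt\delta-Cm\delta\le\int\chi\,d(\omega-\nu)\le C\sup_E|U-R_\infty| .$$
Taking $\delta$ to be a small multiple of $m^{-2}$ shows that the supremum is at least $c/m$. By (13), for large $m$ it must equal $R_\infty-R_m$. ∎

## Appendix E: Proof of Theorem 3

The Gaussian bound follows from (1) and (2).

For uniform $w$, the eigenvalues are products of one-dimensional eigenvalues. Theorem 2(b) and lattice point counting give $\log(1/\sigma_k)\sim ak^{1/p}$ for some $a>0$. A density bounded above and below changes the eigenvalues only by constant factors. So the sequence of all integers is regular, and Theorem 1(c) supplies the remaining hypothesis of Theorem 1(b).

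We apply Lemma 5 with $A_0=\Sigma^{1/2}$. The unitary map $e_i\mapsto\sqrt{\sigma_i}e_i$ from $L^2(\mu)$ to $\mathbb H$ sends $\mathcal K(\cdot,y)$ to $\Sigma^{1/2}\phi(y)$. We thus need bounded operators on $L^2(E)$ having every $\mathcal K(\cdot,y)$ as an eigenfunction.

In one dimension, substitute $u=e^{2x}$ and $v=e^{2y}$, so that $\operatorname{sech}(x-y)=2\sqrt{uv}/(u+v)$. For smooth $\chi$ compactly supported inside the range of $u$, define
$$Lf(u)=\mathrm{p.v.}\int\chi(s)\frac{f(u)-f(s)}{s-u}\,ds .$$
This operator is bounded on $L^2$, because the Hilbert transform is. It multiplies $f(u)=1/(u+v)$ by
$$h(v)=\int\frac{\chi(s)}{s+v}\,ds .$$
These functions $h$ have dense span. Indeed, a measure annihilating all of them has a Cauchy transform that vanishes on an interval, and is therefore zero. Conjugating by $\sqrt u$ and taking tensor products gives the required $L_h$.

Lemma 5 now shows that, w.h.p., some unit vector $f\in\mathbb H$ satisfies
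$$\min_{g\in V_d}\|f-g\|^2_{L^2(\mu)}\ge e^{\varepsilon t}\sigma_k>e^{\varepsilon t}/n .$$
This persists for all smaller $d$, and $t\asymp\log n$.

Let $\mathcal Bf$ denote $f$ minus its noiseless sketched fit. Comparing the objective with its value at zero shows that the fit has $\mathbb H$-norm at most $\sqrt n$. So Lemma 1(ii) applies to $\mathcal Bf$, and w.h.p. $\|\mathcal Bf\|_n^2\ge n^{-1+\varepsilon'}$ for some $\varepsilon'>0$.

The map $\mathcal B$ is linear. Summing over the orthonormal basis $u_i=\sqrt{\sigma_i}e_i$ of $\mathbb H$ gives
$$\sum_i\mathbb E\|\mathcal Bu_i\|_n^2\ge\tfrac12n^{-1+\varepsilon'} .$$
Since $\|\mathcal Bu_i\|_n\le\|u_i\|_n$, the terms with $i>k$ contribute at most $\sum_{i>k}\sigma_i=O(k/n)$. Some deterministic $f^*=u_i$ with $i\le k$ therefore has expected squared bias at least $n^{-1+\varepsilon'}/(3k)$. The risk is at least the squared bias, and decreasing $\varepsilon$ completes the proof. ∎
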